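# Many-sample tests for the common space hypothesis between large covariance matrices: minimax rates and the need for many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether $q$ covariance matrices of dimension $p\times p$ leave a common $k$-dimensional subspace invariant, given samples whose sizes are of order $n$. No spike, sparsity or eigengap is assumed. For $k\le p/2$ proportional to $p$, the minimax separation in averaged squared Frobenius distance is shown to be of exact order $k\min\{1,p/(n\sqrt q)\}$, for all sample sizes and all $2\le q\le e^p$. In particular, when $p/n$ tends to a positive constant, all macroscopic departures from the hypothesis can be detected if and only if $q\to\infty$. For general $k$, and for the hypothesis of $k$ common eigenvectors, the same rate holds up to a power of $\log k$. The latter hypothesis nevertheless remains testable with $q$ fixed. When the dimension of the subspace is unspecified, a semidefinite test attains the consistency threshold in polynomial time.

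## 1. Introduction

Whether several populations can be analysed in the same coordinates depends on what their covariance matrices have in common. For $q$ populations in $\mathbb R^p$ with covariance matrices $\Sigma_1,\dots,\Sigma_q$, the classical possibilities form the hierarchy of Flury [7, 8]:

- (a) the equality hypothesis: $\Sigma_1=\dots=\Sigma_q$;
- (b) the proportionality hypothesis: $\Sigma_i=w_i\Sigma$;
- (c) the common principal components hypothesis: the $\Sigma_i$ share an orthonormal eigenbasis;
- (d) the partial common principal components hypothesis: they share $k$ orthonormal eigenvectors;
- (e) the common space hypothesis: they share an invariant subspace of dimension $k$.

Each hypothesis implies the next. The last one says that a single rotation splits the variables into two groups that are uncorrelated in every population.

Existing work falls into three groups.

1. For fixed $p$, inference for (c)–(e) and their variants is developed in [3, 7, 8, 22].
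2. For growing $p$, there are tests based on estimated traces. Examples are [15] for (a) and [23] for (c), both with two samples; the one-sample minimax theory is in [4].
3. For growing $p$, shared subspaces are estimated under low-rank or spiked models in [1, 9, 26].

We know of no separation rate for (d) or (e) for general large covariance matrices, even when $q=2$.

Our starting point is the many-sample framework of Mei, Wang and Yao [18], in which $q\to\infty$ and the sample sizes are proportional to $p$. Their tests of (a) and (b) are consistent exactly when $\sqrt q$ times an averaged squared distance diverges. They reject proportionality in one genetic dataset and equality in another, so weaker relations become the relevant ones; in [19] they turn to the linear span of the $\Sigma_i$. Their work also raises a question of principle. Hypotheses (a) and (b) can already be tested with two samples, and a large $q$ only improves the rate. Is there a classical hypothesis for which many samples are indispensable?

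We show that (e) is such a hypothesis, and the only one in the hierarchy. The results are governed by the ratio
$$\lambda=\frac{p}{n\sqrt q}.$$

- For $k\asymp p$, the minimax separation for (e) is of exact order $k\min(1,\lambda)$ (Theorems 2.2 and 2.3). All departures of order $p$ are therefore detectable if and only if $n\sqrt q/p\to\infty$.
- This threshold is attained in polynomial time when $k$ is unspecified (Theorem 3.1).
- For every $k\le p/2$, the same rate holds for both (d) and (e) up to a factor $\log^{7/2}(2k)$ (Theorem 4.1).
- In contrast to (e), departures of order $p$ from (c) and (d) are detectable with $q$ fixed and $n\asymp p$ (Theorem 4.2).

The scaling $\lambda$ appears in [1] as a conjectured computational barrier for estimating a low-rank common subspace. Here it limits all tests.

Two technical points distinguish (e) from (a) and (b). First, the distance to the null is a minimum over subspaces. Its estimation error must be controlled uniformly, in proportion to the distance itself, and without identifiability of the subspace. We do this by counting sign patterns of polynomials. Second, lower bounds that match finitely many moments lose logarithmic factors. For the sharp bound we instead hide a reflection symmetry in Gaussian regression coefficients. The chi-square divergence then becomes a series in traces of powers of Haar unitary matrices, which play a role similar to that of short cycles in the stochastic block model [20].

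Section 2 treats the common space hypothesis, Section 3 the semidefinite test, and Section 4 partial common principal components. All proofs are in the appendices.

## 2. Testing of a common space

### 2.1. Basic settings and assumptions

Let $x_1,\dots,x_q$ be centered populations in $\mathbb R^p$ with covariance matrices $\Sigma_i$. We observe independent i.i.d. samples of sizes $n_1,\dots,n_q$ and test
$$H_0:\ \text{some subspace of dimension } k \text{ is invariant under every } \Sigma_i .$$
The orthogonal complement is then also invariant, so we take $k\le p/2$.

Write $\langle A,B\rangle=\operatorname{tr}(AB^\top)$ and $[A,B]=AB-BA$, and let $\|\cdot\|_F$ and $\|\cdot\|$ be the Frobenius and operator norms. A *frame* is a matrix with orthonormal columns, and all projections are orthogonal. For a $p\times k$ frame $U$ with $P=UU^\top$, define
$$\Pi_UA=PA+AP-2PAP,\qquad M(U)=\frac1q\sum_{i=1}^q\|\Pi_U\Sigma_i\|_F^2,\qquad M_k=\min_UM(U).$$
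The map $\Pi_U$ keeps the two off-diagonal blocks of $A$, and $\|\Pi_UA\|_F=\|[A,P]\|_F$. Thus $M_k$ is the averaged squared Frobenius distance from $(\Sigma_i)$ to the null set, and $H_0$ reads $M_k=0$.

**Assumption 1.** $x_i=\Sigma_i^{1/2}z_i$, where the entries of $z_i$ are independent, with mean zero, variance one and sub-Gaussian norm at most a constant $K\ge2$.

**Assumption 2.** $b^{-1}I\preceq\Sigma_i\preceq bI$ for a constant $b\ge2$.

**Assumption 3.** $p\to\infty$, $2\le q\le e^p$, and $2n\le n_i\le C_0n$ for a constant $C_0$ and some integer $n=n(p)\ge1$.

Assumption 1 is stronger than the eighth-moment condition of [18]. Assumption 3 imposes no relation between $n$ and $p$, and it allows $n$ or $q$ to stay bounded. Unknown means can be removed by differencing pairs of observations.

Throughout, $c$ and $C$ are positive constants depending only on $K,b,C_0$, and on $\gamma$ where that parameter occurs. All $o(1)$ terms are uniform over the model. Since $M_k\le 2b^2k$, the largest possible departures are of order $p$. We call a departure *macroscopic* if $M_k\ge\varepsilon p$ with $\varepsilon>0$ fixed.

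The minimax risk at separation $t$ is
$$\mathcal R(t)=\inf_\psi\Big\{\sup_{M_k=0}\mathbb E\psi+\sup_{M_k\ge t}\mathbb E(1-\psi)\Big\}.$$
The infimum is over all tests, the suprema are taken under Assumptions 1 and 2, and an empty supremum is zero.

### 2.2. Unbiased estimation of the distance

Let $S_i'$ and $S_i''$ be the sample covariance matrices of two disjoint groups of $n$ observations from population $i$. For each fixed $U$, the statistic
$$\widehat M(U)=\frac1q\sum_{i=1}^q\langle\Pi_US_i',\Pi_US_i''\rangle$$
is unbiased for $M(U)$. The following proposition controls all frames at once.

**Proposition 2.1.** *Suppose Assumptions 1–3 hold and $\lambda\le1$. With probability $1-o(1)$,*
$$|\widehat M(U)-M(U)|\le\tfrac12M(U)+Ck\lambda\qquad\text{for all }U .$$

### 2.3. Test statistic and its power

Define $T_k=\min_U\widehat M(U)$, and reject $H_0$ if $T_k>k\lambda$. The critical value involves no unknown quantity.

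**Theorem 2.2.** *Under Assumptions 1–3, this test has size at most $C/(kp)$. Its power tends to one uniformly over $M_k\ge Ck\min(1,\lambda)$.*

### 2.4. Optimality and the number of populations

The main result is that no test has a better rate.

**Theorem 2.3.** *Suppose Assumption 3 holds and $\gamma p\le k\le p/2$ for a fixed $\gamma>0$. For every $\varepsilon=\varepsilon(p)\in(0,c]$,*
$$\mathcal R(\varepsilon p)\ \ge\ 1-C\varepsilon\,\frac{n\sqrt q}{p}-o(1).$$
*The bound holds even if the populations are known to be Gaussian.*

Combining the two theorems gives the following.

**Corollary 2.4.** *In the setting of Theorem 2.3, put $\rho=p\min(1,\lambda)$. Then $\mathcal R(C\rho)\to0$, and $\mathcal R(t)\to1$ whenever $t/\rho\to0$. Moreover,*
$$\mathcal R(\varepsilon p)\to0\ \text{ for every fixed }\varepsilon>0\quad\Longleftrightarrow\quad n\sqrt q/p\to\infty .$$

**Example 2.1 (Several samples).** Let $q$ be fixed and $n\asymp p$. For a small fixed $\varepsilon$, every test has total error at least $0.99$ against $M_k\ge\varepsilon p$. Yet the spectral distribution of each $\Sigma_i$ can be estimated consistently in this regime [13]. For $q$ fixed and $n\ge p$, the separation $\rho\asymp p^2/n$ has the order of $\mathbb E\|S_i'-\Sigma_i\|_F^2$. Testing then has the same rate as estimating the matrices in full.

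**Example 2.2 (Many samples).** In the regime of [18], where $n\asymp p$ and $q\to\infty$, we have $\rho\asymp p/\sqrt q$. Every macroscopic departure is detected, however slowly $q$ grows. The separation is $p$ times that of the tests of (a) and (b) in [18].

**Example 2.3 (Very small samples).** Two observations per population suffice to detect all macroscopic departures if and only if $q/p^2\to\infty$.

## 3. A semidefinite test for an unspecified dimension

Computing $T_k$ is a nonconvex problem, and in practice $k$ is often unknown. Fix $\gamma\in(0,1/2)$ and consider
$$H_0^*:\ M_k=0\ \text{ for some }k\in[\gamma p,p/2].$$
Commutator forms are used for numerical block diagonalization in [16]. We use the form and unbiased estimator
$$\mathcal E(X,Y)=\frac1q\sum_i\langle[\Sigma_i,X],[\Sigma_i,Y]\rangle,\qquad \widehat{\mathcal E}(X,Y)=\frac1q\sum_i\langle[S_i',X],[S_i'',Y]\rangle ,$$
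and write $\mathcal E(X)=\mathcal E(X,X)$.

Let $T^*$ be the minimum of $\sum_l\widehat{\mathcal E}(X_l,X_l)$ over finite families of symmetric matrices satisfying
$$\operatorname{tr}X_l=0,\qquad\sum_lX_l^2\preceq I,\qquad\sum_l\|X_l\|_F^2\ge\gamma p/2.\tag{3.1}$$
This is a semidefinite program in $\sum_l\operatorname{vec}(X_l)\operatorname{vec}(X_l)^\top$. We reject $H_0^*$ if $T^*>p\lambda$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. There is $\gamma'\in(0,\gamma]$, depending only on $\gamma$, such that the following hold for $M^*=\min_{\gamma'p\le k\le p/2}M_k$.*

*(i) The test has size $o(1)$. Its power tends to one uniformly over*
$$M^*\ge Cp\big(\lambda+\sqrt{p/(nq)}\big)^{1/2}.$$

*(ii) For $\varepsilon\in(0,c]$, every test of $H_0^*$ against $M^*\ge\varepsilon p$ has total error at least $1-C\varepsilon/\lambda-o(1)$.*

Since $p/(nq)\le\lambda$, this test detects all macroscopic departures whenever $n\sqrt q/p\to\infty$. By (ii), no test does so otherwise.

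## 4. Testing of partial common principal components

### 4.1. The test and its separation rate

For hypothesis (d), replace $\Pi_U$ by
$$\Pi^{\rm pc}_UA=PA+AP-PAP-U\mathcal D(U^\top AU)U^\top,$$
where $\mathcal D$ keeps the diagonal of a matrix. Define $M_k^{\rm pc}$, $T_k^{\rm pc}$ and $\mathcal R^{\rm pc}$ accordingly. Then $M_k^{\rm pc}$ is the averaged squared distance to (d), and $M_k\le M_k^{\rm pc}\le2b^2k$.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $1\le k\le p/2$.*

*(i) Proposition 2.1 and Theorem 2.2 hold with $\Pi_U^{\rm pc}$ in place of $\Pi_U$.*

*(ii) For each $\delta\in(0,1)$ there is $c_\delta>0$ such that both $\mathcal R(t)$ and $\mathcal R^{\rm pc}(t)$ are at least $1-\delta-o(1)$ at*
$$t=c_\delta\,\frac{k\min(1,\lambda)}{\log^{7/2}(2k)} .$$

In particular, the rate $k\min(1,\lambda)$ is exact for both hypotheses when $k$ is bounded.

### 4.2. A fixed number of populations

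The next result shows that Theorem 2.3 has no analogue for (c) or (d).

**Theorem 4.2.** *Suppose Assumptions 1–3 hold, $q$ is fixed and $p/n$ is bounded. For any $1\le k\le p$ and any fixed $\varepsilon>0$, we have $\mathcal R^{\rm pc}(\varepsilon p)\to0$.*

For $\mathcal R^{\rm pc}$, the logarithm in Theorem 4.1(ii) therefore cannot be replaced by a constant.

**Remark 4.1.** We do not determine the exact logarithmic factor for (d), nor for (e) when $1\ll k\ll p$. We also do not know whether a polynomial-time test attains the rate of Corollary 2.4, as opposed to the consistency threshold.

## Appendix A. Auxiliary lemmas

Put $\kappa=p/n$, so that $\lambda=\kappa/\sqrt q$. For $q$-tuples of matrices write
$$|B|_2^2=\sum_i\|B_i\|_F^2,\qquad |B|_\infty=\max_i\|B_i\|,\qquad\langle B,W\rangle=\sum_i\langle B_i,W_i\rangle .$$
Let $W_i'=S_i'-\Sigma_i$ and $W_i''=S_i''-\Sigma_i$, and let $W$ denote either tuple.

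For deterministic $B$, the variable $\langle B,W\rangle$ is a centered quadratic form in the entries of the $z$'s. Its matrix is block diagonal, with $n$ copies of each $\Sigma_i^{1/2}B_i\Sigma_i^{1/2}/n$. The Hanson–Wright inequality [21] gives, for $x\ge1$,
$$\mathbb P\Big\{|\langle B,W\rangle|>C\big(|B|_2\sqrt{x/n}+|B|_\infty\,x/n\big)\Big\}\le2e^{-x},\qquad \mathbb E\langle B,W\rangle^2\le C|B|_2^2/n.\tag{A.1}$$

We use two further standard facts.

- A subset of the unit ball of an $N$-dimensional normed space contains an $\epsilon$-net of size at most $(3/\epsilon)^N$, for $\epsilon\le1$.
- For $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

**Lemma A.1.** *With probability $1-o(1)$, $|W|_\infty\le C(\sqrt\kappa+\kappa)$. If $\lambda\le1$, then also $|W|_\infty\le C\sqrt q$ and $\|\sum_iW_i^2\|\le Cq\kappa$.*

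*Proof.* Apply (A.1) with $x=Cp$ and a single nonzero matrix $B_i=uu^\top$. A union bound over a $1/4$-net of unit vectors $u$ and over $i\le e^p$ gives the first claim.

Now let $\kappa\le\sqrt q$. The second claim follows, and so does the third if $\kappa\le1$. If $\kappa>1$, take $B_i=uu^\top$ for all $i$ to get $\|\sum_iW_i\|\le C(\sqrt{q\kappa}+\kappa)\le Cq$. With $S_i=\Sigma_i+W_i\succeq0$,
$$\sum_iW_i^2\preceq2\sum_iS_i^2+2qb^2I\preceq C\kappa\sum_iS_i+2qb^2I\preceq Cq\kappa I.\qquad\square$$

**Lemma A.2.** *Let $f$ be a polynomial map of degree at most four from $\mathbb R^N$ to a Euclidean space, and let $0<\epsilon\le1$. Any $\epsilon\sigma$-separated subset of $f(\mathbb R^N)\cap\{|z|\le\sigma\}$ has at most $(C/\epsilon)^{2N}$ points.*

*Proof.* We use the random separation argument of Dudley [5]. Take $\sigma=1$, and let $J$ be the number of points. For two of them, the vectors $(1,z)$ and $(1,z')$ make an angle of at least $\epsilon/2$. Hence an affine function with standard Gaussian coefficients has opposite signs at $z$ and $z'$ with probability at least $\epsilon/(2\pi)$.

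By a union bound, some $s=N+\lceil4\pi\epsilon^{-1}\log J\rceil$ affine functions give the $J$ points distinct sign patterns. Warren's theorem [25] states that $s\ge N$ polynomials of degree at most $d$ in $N$ variables have at most $(4eds/N)^N$ patterns in $\{\pm1\}^s$. Thus $y=J^{1/N}$ satisfies
$$y\le16e(2+4\pi\epsilon^{-1}\log y)\le C\sqrt y/\epsilon.\qquad\square$$

Both $\Pi_U$ and $\Pi_U^{\rm pc}$ are projections of rank at most $kp$ on the symmetric matrices. Both are polynomials of degree four in $U$, and both satisfy
$$\|\Pi_UA\|_F^2\le2\|AU\|_F^2,\qquad\|\Pi_UA\|\le2\|A\|,\qquad\|(\Pi_U-\Pi_V)A\|\le12\|U-V\|\,\|A\|.\tag{A.2}$$
Lemma A.3 and Sections B.1 and B.2 use only these properties, so they also prove Theorem 4.1(i).

**Lemma A.3.** *Let $A$ be a deterministic tuple of symmetric matrices, $\sigma>0$ and $x\ge kp$. With probability at least $1-e^{-x}$, every $U$ with $|\Pi_UA|_2\le\sigma$ satisfies*
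$$|\langle\Pi_UA,W\rangle|\le C\big(\sigma\sqrt{x/n}+|A|_\infty\,x/n\big).$$

*Proof.* Let $\mathcal T$ be the set of these tuples $\Pi_UA$. For each $l\ge1$, partition $\mathcal T$ into at most $e^{Ckpl}$ cells, each of $|\cdot|_2$-diameter at most $2^{-l}\sigma$ and $|\cdot|_\infty$-diameter at most $2^{-l}|A|_\infty$. To do so, intersect a partition given by Lemma A.2 with one given by (A.2) and an operator-norm net of frames.

Let $\pi_lB$ be a fixed point in the cell of $B$, and put $\pi_0B=0$. The increment $\pi_lB-\pi_{l-1}B$ takes at most $e^{Ckpl}$ values. Its two norms are at most $C2^{-l}\sigma$ and $C2^{-l}|A|_\infty$. Apply (A.1) to every increment, with a large multiple of $lx$ in place of $x$, and sum over $l$. $\square$

The next lemma is the level-set step in the matrix Cheeger inequality; see [12].

**Lemma A.4.** *For symmetric $X$, the spectral projections $\mathbf 1\{X>t\}$ satisfy*
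$$\int_{\mathbb R}\mathcal E(\mathbf 1\{X>t\})\,dt\le b\sqrt{p\,\mathcal E(X)} .$$

*Proof.* Work in an eigenbasis of $X$, with eigenvalues $\xi_u$, and put $w_{uv}=q^{-1}\sum_i(\Sigma_i)_{uv}^2$. The integral equals $\sum w_{uv}|\xi_u-\xi_v|$. Also $\mathcal E(X)=\sum w_{uv}(\xi_u-\xi_v)^2$ and $\sum w_{uv}\le b^2p$. Apply the Cauchy–Schwarz inequality. $\square$

The remaining tools serve the lower bounds. Fix $r=1000$. For $m\le m'\le m+1$, split each of $\mathbb R^m$ and $\mathbb R^{m'}$ into $r$ coordinate blocks whose sizes differ by at most one. Call an $m\times m'$ matrix $G$ *good* if $\|G\|\le3\sqrt m$ and, for all block-diagonal projections $Q_1,Q_2$,
$$\|Q_1G-GQ_2\|_F^2\ge\frac m{16}\min(t,\,m+m'-t),\qquad t=\operatorname{rank}Q_1+\operatorname{rank}Q_2 .$$

**Lemma A.5.** *A standard Gaussian matrix is good with probability tending to one as $m\to\infty$.*

*Proof.* Passing to complements, assume $1\le t\le m$. For fixed $Q_1,Q_2$ of ranks $t_1,t_2$, the left side is chi-square with
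$$t_1(m'-t_2)+(m-t_1)t_2\ge mt/2$$
degrees of freedom. It is therefore at least $mt/4$, except with probability $e^{-mt/32}$.

Represent $Q_1\oplus Q_2$ by a frame with $t$ columns, each supported in one block. For large $m$, these frames have a $1/36$-net in operator norm of size at most $(2r)^t108^{2mt/r}$. On the event $\|G\|\le3\sqrt m$, moving to the net changes $\|Q_1G-GQ_2\|_F$ by at most $\sqrt{mt}/4$. Finally, $\sum_{t\ge1}(2r)^t108^{2mt/r}e^{-mt/32}\to0$. $\square$

Define
$$\Gamma(B)=\begin{pmatrix}I&B\\B^\top&I+B^\top B\end{pmatrix}.$$
This is the covariance matrix of $(\xi,B^\top\xi+\zeta)$ for independent standard Gaussian vectors $\xi,\zeta$. If $\|B\|\le0.1$, its spectrum lies in $[0.81,1.21]$. For good $G$ and any block-diagonal projection $Q$,
$$\big\|[\Gamma(\sqrt{a/m}\,G),Q]\big\|_F^2\ge\frac a8\min\{\operatorname{rank}Q,\operatorname{rank}(I-Q)\}.\tag{A.3}$$
In each sufficiently large dimension $N$, fix one such matrix with $a=1/900$, and call it $\Gamma_N$. In the finitely many other dimensions put $\Gamma_N=I$, with a single block.

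**Lemma A.6.** *Split the coordinates of $\mathbb R^p$ into at most $4r+1$ blocks, and let $D$ equal $1+s/(4r+1)$ times the identity on block $s$. Suppose Assumption 2 holds and $\Sigma_i=D$ for $i>q':=\lfloor q/2\rfloor$. Then some block-diagonal projection $Q$ satisfies*
$$|\operatorname{rank}Q-k|\le CM_k,\qquad\mathcal E(Q)\le CM_k .$$

*Proof.* Let $P$ attain $M_k$, and let $P_0$ be its block-diagonal part. Then $\|P-P_0\|_F^2\le C\|[D,P]\|_F^2\le CM_k$. The block-diagonal projection $Q=\mathbf 1\{P_0>1/2\}$ is a nearest projection to $P_0$, so $\|P-Q\|_F\le2\|P-P_0\|_F$. To conclude, use $|\operatorname{rank}Q-k|\le\|P-Q\|_F^2$ and $\mathcal E(P-Q)\le4b^2\|P-Q\|_F^2$. $\square$

Finally, let $\ell_A$ be the density of $N(0,I+A)$ relative to $N(0,I)$. For symmetric $A,A'$ of norm less than one, Gaussian integration gives
$$\mathbb E_{N(0,I)}\,\ell_A\ell_{A'}=\det(I-AA')^{-1/2}.\tag{A.4}$$

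## Appendix B. Proofs in Section 2

### B.1. Proof of Proposition 2.1

We have
$$q\{\widehat M(U)-M(U)\}=\langle\Pi_U\Sigma,W'\rangle+\langle\Pi_U\Sigma,W''\rangle+\langle\Pi_UW'',W'\rangle .$$

For the first two terms, apply Lemma A.3 with $A=\Sigma$, $\sigma^2=4^lk\kappa$ and $x=2^lkp$, for all $l\ge0$. The failure probabilities sum to $o(1)$. Given $U$, take the least $l$ with $qM(U)\le4^lk\kappa$. Then $4^lk\kappa\le4qM(U)+k\kappa$, and each term is bounded in absolute value by
$$C2^{3l/2}k\kappa\le\tfrac1{16}4^lk\kappa+C'k\kappa\le\tfrac14qM(U)+C''k\kappa .$$

For the last term, condition on $W''$. By (A.2) and Lemma A.1, we have $|\Pi_UW''|_2^2\le Ckq\kappa$ for all $U$, and $|W''|_\infty\le C\sqrt q$. Lemma A.3 with $x=kp$ bounds this term by $C\sqrt q\,k\kappa$. Division by $q$ completes the proof. $\square$

### B.2. Proof of Theorem 2.2

If $M(U_0)=0$, then $T_k\le\widehat M(U_0)=q^{-1}\langle\Pi_{U_0}W'',W'\rangle$. Since $\Pi_{U_0}$ has rank at most $kp$, two applications of (A.1) give
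$$\mathbb E\widehat M(U_0)^2\le\frac C{q^2n}\,\mathbb E|\Pi_{U_0}W''|_2^2\le\frac{Ckp}{qn^2}.\tag{B.1}$$
Chebyshev's inequality gives the size bound.

If $\lambda>1$, the alternative is empty once $C>2b^2$. If $\lambda\le1$, Proposition 2.1 gives $T_k\ge M_k/2-Ck\lambda$ with probability $1-o(1)$. $\square$

### B.3. Proof of Theorem 2.3

Adding observations cannot increase the risk, and replacing $n$ by $\lfloor C_0n\rfloor$ changes $\lambda$ by a bounded factor. In all lower bounds we therefore take Gaussian samples of common size $n$.

We construct priors $\pi_0$ and $\pi_1$ that give mass $1-o(1)$ to the null and alternative sets respectively. The risk is then at least $1-\mathrm{TV}-o(1)$, where TV is the total variation distance between the two mixtures.

Let $a\in(0,c]$ and $\eta=a/\lambda$. It suffices to obtain separation $c'ak$ and $\mathrm{TV}\le C\eta+o(1)$. We may assume that $\eta$ is below a small constant.

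**Step 1: the priors.** If $|p-3k|\ge k/6$, let $m=4rd$ be the largest multiple of $4r$ not exceeding $k$. Otherwise let it be the largest such multiple not exceeding $2k/3$. Put $m_0=p-k-m$. In the first case $m_0=p-2k+O(1)$, and in the second $m_0\ge7k/6$. Thus, for large $p$,
$$0,\ 2m,\ m_0\ \text{ and }\ 2m+m_0\ \text{ are all at distance at least }k/7\text{ from }[m,k].\tag{B.2}$$

Identify $\mathbb R^m$ with $r$ blocks, each a copy of $\mathbb C^d\oplus\mathbb C^d$. For a complex $d\times d$ matrix $Z$, let $J(Z)$ act on each block by $(z,w)\mapsto(Z^*w,Zz)$. This is a real symmetric matrix of norm $\|Z\|$, and
$$\operatorname{tr}\{J(Z)J(\tilde Z)\}^l=4r\operatorname{Re}\operatorname{tr}(Z^*\tilde Z)^l.\tag{B.3}$$
For unitary $V$, the matrix $J(V)$ is an involution of trace zero.

Let $G_i$ be independent $m\times m$ standard Gaussian matrices, and let $V_1,V_2$ be independent Haar unitaries of size $d$. Set
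$$B_i=\sqrt{\frac a{2m}}\,\{G_i+J(V_1)G_iJ(V_2)\}\ \text{ under }\pi_0,\qquad B_i=\sqrt{\frac am}\,G_i\ \text{ under }\pi_1 .$$
Define
$$\Sigma_i=\Gamma(B_i)\oplus\Gamma_{m_0}\oplus I_{k-m}\quad(i\le q'),\qquad\Sigma_i=D\quad(i>q').$$
Here $D$ is as in Lemma A.6. Its blocks are the $2r$ blocks of the first summand, those of $\Gamma_{m_0}$, and the last summand. Since $m\asymp p$ and $q\le e^p$, we have $\max_i\|B_i\|\le C\sqrt a\le0.1$ with probability $1-o(1)$. Assumption 2 then holds.

Under $\pi_0$ we have $J(V_1)B_i=B_iJ(V_2)$. Hence $J(V_1)\oplus J(V_2)$ commutes with $\Gamma(B_i)$ and with the corresponding part of $D$. Its $+1$ eigenspace has dimension $m$. Adding the last $k-m$ coordinates gives a common invariant subspace of dimension $k$.

**Step 2: separation under $\pi_1$.** By Lemma A.5 and Markov's inequality, with probability $1-o(1)$ at least half of $G_1,\dots,G_{q'}$ are good. Take $Q$ from Lemma A.6, and let $t_1,t_2$ be its ranks on the first two summands. By (A.3),
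$$a\min(t_1,2m-t_1)\le CM_k,\qquad\min(t_2,m_0-t_2)\le C(M_k+1).\tag{B.4}$$

Suppose $M_k<c'ak$ with $c'$ small. Then $t_1$ is within $k/100$ of $\{0,2m\}$, and $t_2$ is within $k/100$ of $\{0,m_0\}$. Also $t_1+t_2$ is within $k/100$ of $[m,k]$, because $0\le\operatorname{rank}Q-t_1-t_2\le k-m$. This contradicts (B.2).

**Step 3: a more informative experiment.** The informative part of the data consists of
$$\Xi_i\quad\text{and}\quad Y_i=\Xi_iB_i+N_i\qquad(i\le q'),$$
where $\Xi_i,N_i$ are independent $n\times m$ standard Gaussian matrices. With probability $1-o(1)$, all $\|\Xi_i\|^2$ are at most $\omega:=(\sqrt n+3\sqrt p)^2$.

The rows of $\Xi_i$ contain $rn$ pairs $(z,w)$. Let $H_i$ and $H_i'$ be the projections onto the complex spans of the $z$'s and of the $w$'s. They are independent and uniformly distributed, of rank $\theta d$ with $\theta=\min(1,rn/d)$. Let $F_i$ act as $H_i\oplus H_i'$ on each block, so that $\Xi_iF_i=\Xi_i$.

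Replace $Y_i$ by
$$\tilde Y_i=F_i(\sqrt\omega\,B_i+\tilde N_i),$$
with $\tilde N_i$ an $m\times m$ standard Gaussian matrix. When $\|\Xi_i\|^2\le\omega$, the matrix
$$\omega^{-1/2}\,\Xi_i\tilde Y_i+(I-\Xi_i\Xi_i^\top/\omega)^{1/2}N_i'$$
has the same conditional law as $Y_i$, where $N_i'$ is fresh Gaussian noise. Up to $o(1)$, it therefore suffices to bound TV for the data $(\Xi_i,\tilde Y_i)_{i\le q'}$.

Condition on the $\Xi_i$ and on $V_1,V_2$, and divide $\tilde Y_i$ by $(1+\omega a/m)^{1/2}$. The results are independent centered Gaussian vectors in the spaces $\operatorname{ran}F_i\otimes\mathbb R^m$. Their covariance is $I$ under $\pi_1$, and under $\pi_0$ it is
$$I+h\,J(H_i'V_1H_i)\otimes J(V_2),\qquad h=\frac{\omega a}{m+\omega a}.$$
Since $h\le Ca(1+n/p)$ and $\theta\le\min(1,Cn/p)$,
$$h\le C(a+\eta),\qquad\sqrt q\,\theta h\le C\eta.\tag{B.5}$$
In particular, $h$ is below any prescribed constant.

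Let $\tilde V_1,\tilde V_2$ be independent copies of $V_1,V_2$, and let $(H,H')$ be a generic pair of projections. Put
$$Z=H'V_1H,\quad\tilde Z=H'\tilde V_1H,\quad\phi_l=\operatorname{Re}\operatorname{tr}(Z^*\tilde Z)^l,\quad\beta_l=\operatorname{Re}\operatorname{tr}(V_2^*\tilde V_2)^l .$$
By (A.4) and (B.3), the chi-square divergence of the null mixture from the alternative mixture satisfies
$$1+\chi^2=\mathbb E\big[(\mathbb E_{H,H'}e^f)^{q'}\big],\qquad f=8r^2\sum_{l\ge1}\frac{h^{2l}}l\,\phi_l\beta_l.\tag{B.6}$$

**Step 4: averaging over the projections.** Haar measure on $\mathrm U(d)$, and on its products, satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ in the Frobenius metric [17]. We use two consequences, the second from [2, Theorem 2.1]:
$$\|g-\mathbb Eg\|_{\psi_2}\le C\operatorname{Lip}(g)/\sqrt d,\qquad\mathbb Ee^{g-\mathbb Eg}\le\mathbb Ee^{C|\nabla g|^2/d}.\tag{B.7}$$
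Here $\psi_2$ and, below, $\psi_1$ are the usual sub-Gaussian and sub-exponential norms.

Fix the four unitaries. Write $H=OH_0O^*$ and $H'=O'H_0O'^*$, with $H_0$ fixed and $O,O'$ independent Haar unitaries. In $\phi_l$ we may replace $Z$ by $H_0O'^*V_1OH_0$, and likewise $\tilde Z$.

Differentiating $\phi_l$ in $(O,O')$ gives $2l$ traces. In each, bound the differentiated factor and one neighbouring factor in Frobenius norm, and the other factors in operator norm. This gives
$$|\nabla f|\le C\bar\beta\,(\|Z\|_F+\|\tilde Z\|_F),\qquad\bar\beta:=\sum_{l\ge1}h^{2l}|\beta_l|\le Ch^2d .$$

The function $\|Z\|_F$ is $\sqrt2$-Lipschitz, and $\mathbb E\|Z\|_F^2=\theta^2d\ge1/d$. By (B.7), for $0\le u\le cd$,
$$\mathbb Ee^{u\|Z\|_F^2}\le e^{2u\theta^2d}\,\mathbb Ee^{2u(\|Z\|_F-\mathbb E\|Z\|_F)^2}\le e^{Cu\theta^2d}.$$
The same holds for $\tilde Z$. Since $h$ is small, we may take $u=C\bar\beta^2/d$. The second part of (B.7) and the Cauchy–Schwarz inequality now yield
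$$\log\mathbb E_{H,H'}e^f\le8r^2\sum_{l\ge1}\frac{h^{2l}}l\,\mu_l\beta_l+C\theta^2\bar\beta^2,\qquad\mu_l:=\mathbb E_{H,H'}\phi_l.\tag{B.8}$$

**Step 5: averaging over the unitaries.** Regard $\mu_l$ as a function of $\tilde V_1$ on the convex set of contractions. Its derivative in direction $\Delta$ is
$$l\operatorname{Re}\operatorname{tr}(K_l\Delta),\qquad K_l=\mathbb E_{H,H'}\big[(Z^*\tilde Z)^{l-1}Z^*\big].$$
We have $K_1=\theta^2V_1^*$. For $l\ge2$, the product begins and ends with $Z^*$. Hence, for unit vectors $u,v$,
$$|u^*K_lv|\le(\mathbb E|Zu|^2)^{1/2}(\mathbb E|Z^*v|^2)^{1/2}=\theta^2 .$$
Thus $\mu_l$ is $l\theta^2\sqrt d$-Lipschitz. Its mean over $\tilde V_1$ is zero, because multiplying $\tilde V_1$ by $e^{\mathrm i\pi/l}$ changes its sign. Likewise, $\beta_l$ is centered and $l\sqrt d$-Lipschitz in $\tilde V_2$. By (B.7),
$$\|\mu_l\|_{\psi_2}\le Cl\theta^2,\qquad\|\beta_l\|_{\psi_2}\le Cl .$$

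Let $\Theta$ be $q'$ times the right side of (B.8). The inequality $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$ and (B.5) give
$$\|\Theta\|_{\psi_1}\le Cq\theta^2h^2\le C\eta^2\le1 .$$
By (B.6) and Jensen's inequality, $1+\chi^2\le\mathbb Ee^\Theta\le2^{C\eta^2}$. Therefore $\mathrm{TV}\le C\eta+o(1)$. $\square$

## Appendix C. Proof of Theorem 3.1

**Size.** Under $H_0^*$, let $P=U_0U_0^\top$ be the invariant projection. The single matrix $P-(k/p)I$ satisfies (3.1). Hence $T^*\le\widehat M(U_0)$, and (B.1) applies.

**Estimation error.** We may assume $\lambda\le1$, since otherwise the alternative is empty. Put $\tilde\lambda=\lambda+\sqrt{\kappa/q}$ and $\mathcal Z=\widehat{\mathcal E}-\mathcal E$.

For real contractions $X,Y$, the quantity $q\mathcal Z(X,Y)$ is a sum of three terms $\langle B,W\rangle$. Up to interchanging $X$ and $Y$, they have $B_i=[[A_i,X],Y^\top]$, where $A$ is $\Sigma$ or $W''$ and is independent of $W$. Thus $|B|_2\le4|A|_2$ and $|B|_\infty\le4|A|_\infty$.

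Apply (A.1) with $x=Cp^2$ on two $1/4$-nets of contractions. Bilinearity and Lemma A.1 give, with probability $1-o(1)$,
$$\sup_{\|X\|,\|Y\|\le1}|\mathcal Z(X,Y)|\le Cp\tilde\lambda .$$

The noncommutative Grothendieck inequality [11] implies that a bilinear form $u$ on complex matrices satisfies $|\sum_lu(X_l,X_l)|\le2\|u\|$ for Hermitian $X_l$ with $\sum_lX_l^2\preceq I$. Here $\|u\|$ is the supremum of $|u|$ over pairs of contractions. Complexifying $\mathcal Z$ multiplies its norm by at most four. Hence
$$\Big|\sum_l\mathcal Z(X_l,X_l)\Big|\le Cp\tilde\lambda\qquad\text{for all families satisfying (3.1)}.\tag{C.1}$$
This is a matrix version of the argument in [10].

**Power.** Take a family satisfying (3.1), and put $v=\sum_l\mathcal E(X_l)$. Let $X=\sum_lg_lX_l$ with independent standard Gaussian $g_l$. Then
$$\mathbb E\operatorname{tr}X^2\ge\gamma p/2,\qquad\mathbb E\operatorname{tr}X^4\le3\operatorname{tr}\Big(\sum_lX_l^2\Big)^2\le3p,\qquad\mathbb E\,\mathcal E(X)=v .$$
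By the Paley–Zygmund and Markov inequalities, some realization satisfies $\operatorname{tr}X^2\ge\gamma p/4$, $\operatorname{tr}X^4\le Cp$ and $\mathcal E(X)\le Cv$.

Let $\xi$ be a uniformly chosen eigenvalue of this $X$. It has mean zero, and Hölder's inequality gives $\mathbb E|\xi|\ge4\tau$ for some $\tau=\tau(\gamma)>0$. Thus both $\mathbb P(\xi>\tau)$ and $\mathbb P(\xi<-\tau)$ are at least $\tau^2/\mathbb E\xi^2\ge\gamma'$, for a suitable $\gamma'=\gamma'(\gamma)$.

For $0<t<\tau$, the projection $\mathbf 1\{X>t\}$ therefore has rank in $[\gamma'p,(1-\gamma')p]$. Lemma A.4 gives $M^*\le C\sqrt{pv}$. With (C.1), we obtain $T^*\ge c(M^*)^2/p-Cp\tilde\lambda$, which proves (i).

**Lower bound.** Use the priors of Section B.3 with $k=\lfloor p/2\rfloor$, so that $p-2m=O(1)$. For any $k'\in[\gamma'p,p/2]$, apply Lemma A.6 with $k'$ in place of $k$. This gives $t_1=k'+O(1+M_{k'})$, and the first inequality in (B.4) forces $M_{k'}\ge cak'$. Thus $M^*\ge cap$ under $\pi_1$, with probability $1-o(1)$. The bound on TV is unchanged, which proves (ii). $\square$

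## Appendix D. Proofs in Section 4

### D.1. Proof of Theorem 4.1(ii)

We use moment matching, a method that goes back to [14] and has been applied to spectra in [13] and to rank testing in [24].

**The priors.** Put
$$L=\lceil\log(8k/\delta)\rceil,\qquad m_2=\lfloor p/20\rfloor,\qquad j=\min\{k,\lfloor m_2/(2L)\rfloor\},\qquad m_1=p-m_2-(k-j).$$
For large $p$ we have $j\ge ck/L$ and $m_1\ge9p/20$. Let $a=\eta L^{-1/2}\min(1,\lambda)$, where $\eta=\eta(\delta)$ is small. For $\iota\in\{0,1\}$ define
$$R^\iota=\operatorname{diag}\big(\cos\{(2s+\iota)\pi/L\}\big)_{s=0}^{L-1}.$$
Summing over roots of unity shows that $\operatorname{tr}(R^0)^l=\operatorname{tr}(R^1)^l$ for $l<L$.

Under $\pi_\iota$, let $R=O\operatorname{diag}(R^\iota,\dots,R^\iota,0)O^\top$. There are $j$ copies of $R^\iota$, and $O$ is Haar orthogonal of size $m_2$. Put $\Lambda=a(I-R)$. For $i\le q'$, let $\Sigma_i$ be the covariance matrix, given $O$ and $G_i$, of
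$$\big(\Gamma_{m_1}^{1/2}\xi,\ \ m_1^{-1/2}\Lambda^{1/2}G_i^\top\xi+(I-\Lambda)^{1/2}\zeta,\ \ \zeta'\big)\in\mathbb R^{m_1}\oplus\mathbb R^{m_2}\oplus\mathbb R^{k-j}.$$
Here $G_i,\xi,\zeta,\zeta'$ are independent and standard Gaussian. For $i>q'$ take $\Sigma_i=D$, whose blocks are those of $\Gamma_{m_1}$ and the last two summands. As before, Assumption 2 holds with probability $1-o(1)$.

Under $\pi_0$, the kernel of $\Lambda$ has dimension $j$. Together with the last summand, it supplies $k$ common eigenvectors. So both null hypotheses hold.

**Separation under $\pi_1$.** Now $\Lambda\succeq2aL^{-2}I$. Let $B_i=m_1^{-1/2}\Gamma_{m_1}^{1/2}G_i\Lambda^{1/2}$ be the cross-covariance of the first two summands. With probability $1-o(1)$, at least half of the indices $i\le q'$ satisfy
$$\|B_i\|\le1,\qquad B_i^\top B_i\succeq caL^{-2}I.\tag{D.1}$$

Take $Q=Q_1\oplus Q_2\oplus Q_3$ from Lemma A.6. Either $M_k\ge cj$, which suffices, or $|\operatorname{rank}Q-k|\le j/2$. In the latter case, both $Q_1\oplus Q_2$ and its complement have rank at least $j/2$, because $m_1+m_2\ge k+j$.

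Replacing $Q$ by $I-Q$ if necessary, assume $\operatorname{rank}Q_1\le m_1/2$. For the indices in (D.1), inequality (A.3) gives
$$\|[\Sigma_i,Q]\|_F^2\ge c\|Q_1\|_F^2+\|Q_1B_i-B_iQ_2\|_F^2\ge c'\big(\|Q_1\|_F^2+\|B_iQ_2\|_F^2\big)\ge c''ajL^{-2}.$$
Hence $M_k^{\rm pc}\ge M_k\ge c\eta\,k\min(1,\lambda)L^{-7/2}$. Note that $L\le C_\delta\log(2k)$.

**Total variation.** Condition on the $n\times m_1$ matrices $\Xi_i$ of observed $\xi$'s and on $O$, and integrate out the $G_i$. The data in the second summand are Gaussian with covariance
$$I+(\Xi_i\Xi_i^\top/m_1-I)\otimes\Lambda .$$
Let $\sigma_\nu\ge-1$ run over the eigenvalues of all the matrices $\Xi_i\Xi_i^\top/m_1-I$. After a rotation and a rescaling that depend only on the $\Xi_i$, the data are independent vectors
$$N(0,I+t_\nu R),\qquad t_\nu=-\frac{a\sigma_\nu}{1+a\sigma_\nu}.$$
We have $\mathbb E\sum_\nu\sigma_\nu^2=q'n(n+1)/m_1$. Also $\max_\nu|\sigma_\nu|\le C(1+n/p)$ with probability $1-o(1)$. So, outside an event of probability $C\eta+o(1)$,
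$$\sum_\nu t_\nu^2\le\eta p/L,\qquad\max_\nu|t_\nu|\le C\eta.\tag{D.2}$$

Fix such $\Xi_i$, and change the $j$ copies of $R^0$ into $R^1$ one at a time. At each step, reveal the columns of $O$ that belong to the other copies. The components of the data along those columns have an unchanged law and are independent of the rest. What remains is a family $N(0,I+t_\nu VR^\iota V^\top)$, where $V$ is a uniform $m\times L$ frame and $m\ge m_2/2$.

Let $\mathcal L_\iota$ be the density of this mixture relative to standard Gaussian measure. Put $H=V^\top\tilde V$, with $\tilde V$ an independent copy of $V$, and define
$$F_{\iota\iota'}(z)=\mathbb E\prod_\nu\det\big(I-zt_\nu^2R^\iota HR^{\iota'}H^\top\big)^{-1/2},\qquad F=F_{00}-2F_{01}+F_{11}.$$
By (A.4), $\|\mathcal L_0-\mathcal L_1\|_2^2=F(1)$.

The coefficient of $z^l$ in $F_{\iota\iota'}$ is a symmetric polynomial of degree $l$ in the entries of $R^\iota$, and likewise in those of $R^{\iota'}$. For $l<L$ it is determined by the matching power sums. Thus $F$ vanishes to order $L$ at zero.

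Let $|z|\le e^4$. We use $|\log\det(I-A)|\le2\|A\|_1$ for $\|A\|\le1/2$, where $\|\cdot\|_1$ is the trace norm. For small $\eta$, (D.2) then gives
$$|F_{\iota\iota'}(z)|\le\mathbb E\exp\Big(\frac m{4L}\|H\|_F^2\Big)\le\mathbb E\exp\Big(\frac m4|He_1|^2\Big)\le\mathbb Ee^{\chi_L^2/4}=2^{L/2}.$$
The second inequality is Jensen's inequality over the $L$ columns. The third is Jensen's inequality again, since $|He_1|^2$ times an independent $\chi_m^2$ variable is $\chi_L^2$.

By the Schwarz lemma, $F(1)\le4\cdot2^{L/2}e^{-4L}\le4e^{-2L}$. Each step therefore costs at most $e^{-L}$ in total variation. Altogether,
$$\mathrm{TV}\le ke^{-L}+C\eta+o(1)\le\delta+o(1).\qquad\square$$

### D.2. Proof of Theorem 4.2

**Reduction to moments.** Each mixed moment $p^{-1}\operatorname{tr}(\Sigma_{i_1}\cdots\Sigma_{i_l})$ can be estimated uniformly consistently. Split each sample into $l$ parts, and use a different part for each factor. Replacing the factors by their means one at a time, Lemma A.1 and (A.1) bound the error by $O_P(1/p)$.

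It thus suffices to find $l_0$ and $\delta_0>0$ with the following property. For large $p$, every null tuple differs from every tuple with $M_k^{\rm pc}\ge\varepsilon p$ by at least $\delta_0$ in some moment of order at most $l_0$. The test then accepts when the estimated moments are within $\delta_0/2$ of those of a null tuple.

Suppose this fails. Along a subsequence, there are null tuples $\Sigma^0$ and tuples $\Sigma$ with $M_k^{\rm pc}\ge\varepsilon p$ whose moments all have the same limits. We may assume $k/p\to\alpha$. Then $\alpha>0$, because $M_k^{\rm pc}\le2b^2k$.

**An almost commutative part.** Complete the real noncommutative polynomials in $y_1,\dots,y_q$ under the semi-inner product $\lim p^{-1}\langle f(\Sigma),g(\Sigma)\rangle$. Let $\mathcal J$ be the closure of the two-sided ideal generated by the $[y_i,y_j]$. Let $z$ be the projection of $1$ onto $\mathcal J^\perp$.

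Every polynomial in the ideal annihilates the common eigenvectors of $\Sigma^0$. Therefore
$$\beta:=\langle z,1\rangle=\|z\|^2=\operatorname{dist}(1,\mathcal J)^2\ge\alpha .$$
Left and right multiplication by $y_i$ are bounded and self-adjoint. They preserve $\mathcal J$, and hence also $\mathcal J^\perp$. It follows that $[y_i,z]=-[y_i,1-z]$ and $[y_i,y_j]z$ lie in both spaces, so they vanish.

Word reversal fixes $z$. Approximate $z$ by polynomials that are also fixed by reversal, and evaluate them at $\Sigma$, improving the approximation slowly with $p$. This gives symmetric matrices $Z$ with
$$p^{-1}\operatorname{tr}Z\to\beta,\qquad p^{-1}\operatorname{tr}Z^2\to\beta,\qquad\mathcal E(Z)=o(p),\qquad\|[\Sigma_i,\Sigma_j]Z\|_F^2=o(p).$$

Fix a small $\delta>0$. Lemma A.4 gives $t\in[\delta,2\delta]$ such that $Q=\mathbf 1\{Z>t\}$ has $\mathcal E(Q)=o(p)$. By the Cauchy–Schwarz inequality,
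$$\operatorname{rank}Q\ge\{(\beta-t)^2/\beta-o(1)\}\,p\ge k-5\delta p .$$
Moreover, $\|[\Sigma_i,\Sigma_j]Q\|_F\le\delta^{-1}\|[\Sigma_i,\Sigma_j]Z\|_F=o(\sqrt p)$.

**Approximate diagonalization.** We cut spectra successively, as in [6]. If $F\preceq Q$ is a projection with $\mathcal E(F)=o(p)$, the Leibniz rule gives $\mathcal E(F\Sigma_jF)=o(p)$.

Apply Lemma A.4 to $F\Sigma_jF$, choosing one level in each interval $(s\delta,(s+1)\delta)$ for $0\le s\le\lceil b/\delta\rceil$. This splits $F$ into boundedly many projections with $\mathcal E=o(p)$. On each of them, the compression of $\Sigma_j$ has its spectrum in an interval of length $2\delta$.

Start from $F=Q$ and do this for $j=1,\dots,q$. An orthonormal basis $U$ of $\operatorname{ran}Q$ adapted to the final partition satisfies $M^{\rm pc}(U)\le\delta^2p+o(p)$. Deleting a column of $U$ does not increase $M^{\rm pc}(U)$, and adding a column increases it by at most $2b^2$. Hence
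$$M_k^{\rm pc}\le(\delta^2+10b^2\delta)\,p+o(p).$$
For small $\delta$, this contradicts $M_k^{\rm pc}\ge\varepsilon p$. $\square$
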